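\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{On the Limits of Predicting LISP Cache Miss Rates\\
from Popularity and Inter-Reference Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\bf
The scalability model of Coras et al.\ for the LISP map-cache is derived for
independent references and validated with two statistics: prefix popularity
and the inter-reference distance distribution. We ask how much these
statistics say about an LRU cache when independence is dropped. We consider
all stationary reference strings, over infinitely many prefixes, that have
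(i) a given Zipf-tailed popularity of exponent $\alpha>1$ and (ii)
asymptotically the same inter-reference tail as independent references. For
all of them the model gives the right power law. For large caches, the ratio
of the true miss rate to the predicted one lies between
$(1-1/\alpha)^{\alpha-1}$ and $\alpha\,\Gamma(2-1/\alpha)^{-\alpha}$. We
construct strings that attain the upper constant for every $\alpha>1$ and the
lower one for every $\alpha\ge2$, each along a sequence of cache sizes. At
$\alpha=2$ the exact range is $[1/2,\,8/\pi]$. We also find the largest ratio
that can persist at all large sizes. It is at most $4/\pi$ for $\alpha\le2$,
and the extremal traffic changes form at $\alpha=2$.
\end{abstract}

\section{Introduction}

A border router running the Locator/ID Separation Protocol (LISP) keeps the
mappings of recently used destination prefixes in a cache, and each miss costs
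a query to the mapping system. Coras, Domingo-Pascual and
Cabellos-Aparicio~\cite{coras} argued that this cache scales. From a
Generalized Zipf (GZipf) popularity they derive a power law for the
inter-reference distance, and from it, by working-set theory, a power law for
the miss rate under least recently used (LRU) eviction.

Both steps use the Independent Reference Model (IRM). The evidence offered for
the IRM is that, at large distances, packet traces have the same
inter-reference distribution as independent strings of equal popularity. This
test is much weaker than independence. It says nothing about how references to
different prefixes are aligned in time, and LRU is sensitive to that
alignment. So we ask: \emph{if traffic passes the test, how far from the
prediction can its miss rate be?}

We answer for stationary strings whose popularity has a Zipf tail of exponent
$\alpha>1$ and whose inter-reference tail is asymptotic to that of the IRM
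(Theorem~\ref{thm:main}). The predicted exponent is always right, so that part
of~\cite{coras} needs no independence. The predicted constant can be wrong in
either direction. We determine the largest possible underestimate for every
$\alpha$, both at selected cache sizes and at all large sizes at once. We
determine the largest overestimate for $\alpha\ge2$. For $\alpha<2$ we locate
it only within a factor $1/(2-2^{1-1/\alpha})$. Along the way we find the
exact range of the miss rate, at any fixed cache size, when only one of the
two statistics is known. The bounds follow from short counting arguments,
several of them classical. Most of the work is in building strings that meet
them while passing the test.

Section~\ref{sec:background} fixes notation and recalls the model.
Section~\ref{sec:bounds} proves the bounds and discusses their consequences,
and Section~\ref{sec:strings} constructs the extremal strings.
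Section~\ref{sec:related} reviews related work and Section~\ref{sec:concl}
concludes.

\section{Background}\label{sec:background}

A \emph{reference string} is a stationary random sequence
$(r_n)_{n\in\mathbb Z}$ of objects (prefixes) $1,2,\dots$. Its
\emph{popularity} is $p_i=\Pr(r_0=i)$. We number objects so that
$p_1\ge p_2\ge\dots$, and write $Q(x)=\sum_{i>x}p_i$.

The \emph{inter-reference distance} is $T=\min\{t\ge1:r_{-t}=r_0\}$, which is
finite almost surely. Put $f(t)=\Pr(T=t)$ and $F(t)=\Pr(T>t)$. The references
$r_{-T+1},\dots,r_0$ form the \emph{gap} of $r_0$, and the number $S$ of
distinct objects in the gap is the \emph{stack distance}. An LRU cache with
$k$ entries has miss rate $m(k)=\Pr(S>k)$. The average \emph{working-set size}
$s(t)$ is the mean number of distinct objects among $t$ consecutive
references. It satisfies $s(t)=\sum_{u=0}^{t-1}F(u)$~\cite{ds}.

We do not assume ergodicity. A \emph{mixture} chooses one of several strings
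at random, and $p$, $f$ and $m$ are linear under mixtures. Mixtures correspond
to traces with long phases. Indeed, concatenating independent samples of
lengths $1,2,3,\dots$ from any stationary string gives, almost surely, a
single trace with the same limiting frequencies of $r_0$, $T$ and $S$.

The working-set model used in~\cite{coras} predicts that a cache of size
$s(t)$ has miss rate $F(t)$. Suppose $p_i\sim c\,i^{-\alpha}$ with $\alpha>1$,
and put
\[
a=1/\alpha,\qquad b=1-a .
\]
This is the low-frequency regime of the GZipf law, whose exponent
in~\cite{coras} is $r=1+a$. Under the IRM,
\begin{equation}\label{eq:irm}
s(t)\sim\sum_i(1-e^{-p_it})\sim\Gamma(b)(ct)^a,\qquad
F(t)\sim a\,\Gamma(b)\,c^a\,t^{-b}.
\end{equation}
For any string these two asymptotic formulas for $s$ and $F$ are equivalent,
because $F$ is monotone. Eliminating $t$ gives the prediction
\[
\hat m(k)=a\,c\,\Gamma(b)^{\alpha}\,k^{1-\alpha}.
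\]
This is the power law of~\cite{coras} with its constant made explicit. Under
the IRM it is asymptotically exact~\cite{jel}.

\section{Cache Bounds}\label{sec:bounds}

We first treat each statistic alone, for arbitrary distributions and cache
sizes $k\ge1$. We then combine them for power laws.

\subsection{What Popularity Determines}

A \emph{batch} is a finite set of objects referenced consecutively. We use two
facts about batches.

First, let $x_i\in[0,1]$ have sum $k+1$. Then there is a random batch of
exactly $k+1$ objects that contains $i$ with probability $x_i$. To obtain it,
tile $[0,k+1)$ by intervals of lengths $x_i$ and select those containing
$U,U+1,\dots,U+k$, with $U$ uniform on $[0,1)$. This is systematic
sampling~\cite{madow}.

Second, a two-sided sequence of batches can be served \emph{oldest first}. Let
$x$ precede $y$ in a batch if the latest earlier batch containing exactly one
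of them contains $y$. If there is no such batch, order them by index. This is
a lexicographic order, and it lists each batch in the order of the previous
references to its members. The gap of a member $x$ then contains the whole
batch: the members before $x$ have just been referenced, and those after $x$
were referenced more recently than $x$. So \emph{every reference in a batch of
$k+1$ objects misses a cache of size $k$}.

\begin{proposition}\label{prop:pop}
Let $p_{k+1}>0$. Over all strings with popularity $p$, the values of $m(k)$
fill exactly the interval
\begin{equation}\label{eq:pop}
0\le m(k)\le\min_{0\le j\le k}\frac{k+1}{k+1-j}\,Q(j).
\end{equation}
\end{proposition}

\begin{proof}
The inequality is the argument of Sleator and Tarjan~\cite{st}. A stretch of
references with $k+1$ misses contains $k+1$ distinct objects, because either
the missed objects are distinct or the stretch contains the gap of a miss. It
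therefore contains at least $k+1-j$ references to objects $i>j$. Cut a long
window into such stretches and take expectations.

For equality, let $\theta$ be the largest solution of
$\sum_i\min(1,p_i/\theta)=k+1$, and let $j=\#\{i:p_i>\theta\}$. Maximality
gives $j\le k$. Since $Q(j)=(k+1-j)\theta$, the bound for this $j$ is
$(k+1)\theta=\sum_i\min(p_i,\theta)$. With probability $(k+1)\theta$, use a
string of independent batches with $x_i=\min(1,p_i/\theta)$, served oldest
first and started at a uniform position in a batch. With probability
$(p_i-\theta)^+$, use the constant string $i,i,\dots$. This mixture has
popularity $p$ and miss rate $(k+1)\theta$. A mixture of constant strings
gives $m(k)=0$, and mixing the two extremes gives the values between.
\end{proof}

The extremal string depends on $k$. The next lemma restricts the miss curve as
a whole.

\begin{lemma}\label{lem:sums}
Let all $p_i>0$, and put $u_i=i+Q(i)/p_i$. For every string with popularity
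$p$ and every $n\ge1$,
\[
\sum_{k=0}^{n-1}m(k)\le\sum_i p_i\min(n,u_i),\qquad
\sum_{k\ge n}m(k)\le\sum_{i>n}p_iu_i .
\]
\end{lemma}

\begin{proof}
Let $c_{ij}$ be the probability that $r_0=i$ and its gap contains $j$. Each
reference to $j$ lies in at most one gap of $i$, so $c_{ij}\le\min(p_i,p_j)$.
Also $\sum_j\min(p_i,p_j)=p_iu_i$. Hence $\E[S\mid r_0=i]\le u_i$. The first
sum equals $\E\min(S,n)$, so the first bound follows from Jensen's inequality.
The second sum equals $\E(S-n)^+$. The gap contains at least $S-n$ objects
$j>n$, so this is at most
$\sum_{j>n}\sum_ic_{ij}\le\sum_{j>n}p_ju_j$.
\end{proof}

\subsection{What Inter-Reference Distances Determine}

For a distribution $f$ on the positive integers, define
\[
H_k=\max\Big\{\sum_tg(t)\;:\;0\le g\le f,\quad\sum_t(t-k)\,g(t)\le0\Big\}.
\]
Thus $H_k$ is the largest mass of $f$ whose mean is at most $k$. It is found
by taking the shortest distances first.

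\begin{proposition}\label{prop:ir}
For every $f$ and $k$, over all strings with inter-reference distribution $f$,
the values of $m(k)$ fill exactly the interval
\[
1-H_k\le m(k)\le F(k).
\]
\end{proposition}

\begin{proof}
The upper bound holds because $S\le T$. A cyclic scan of $t$ objects, with
uniform phase, has $S=T=t$. Mixing these scans with weights $f(t)$ attains the
bound.

For the lower bound, charge each occupied cache entry, at each step, to the
latest reference to its object. If the next reference to that object hits at
distance $t$, the charge lasts $t$ steps. If it misses, the charge lasts at
least $k$ steps, since eviction requires $k$ other objects to be referenced.
There are $k$ entries, so stationarity gives
$\E[T;\,S\le k]+k\,m(k)\le k$. This says that $g(t)=\Pr(T=t,\,S\le k)$ is
feasible, and so $1-m(k)\le H_k$.

To attain it, fix $u<k<v$. Link each integer $x$ to $x+v$ if
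$x\bmod(v-u)\in\{0,\dots,k-u-1\}$, and to $x+u$ otherwise. Since
$u\equiv v\pmod{v-u}$, this map is a bijection of $\mathbb Z$. Each orbit
passes over each half-integer exactly once, so the number of orbits equals the
mean link length, which is $k$. Give each orbit its own object and choose a
uniform phase. The resulting string has no misses, and its distances are $u$
and $v$ with probabilities $(v-k)/(v-u)$ and $(k-u)/(v-u)$.

Now let $g$ be optimal and let $\Delta=\sum_{u<k}(k-u)g(u)$. Feasibility gives
$\sum_{v>k}(v-k)g(v)\le\Delta$. Give the string for $(u,v)$ the weight
$g(u)g(v)(v-u)/\Delta$, omitting this step if $\Delta=0$. These strings use
mass exactly $g(v)$ at each $v>k$ and at most $g(u)$ at each $u<k$. Realize
the rest of $f$ by cyclic scans. Only the scans with $t>k$ miss, and their
total weight is at most $1-H_k$. Mixtures again give the values between.
\end{proof}

\subsection{Combining the Two}

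Fix a distribution $p$ with $p_1\ge p_2\ge\dots>0$ and
$p_i\sim c\,i^{-\alpha}$, where $\alpha>1$. We call a string \emph{admissible}
if it satisfies the following two conditions, which idealize the two
measurements of~\cite{coras}.

\begin{assumption}\label{as:pop}
The popularity of the string is exactly $p$.
\end{assumption}

\begin{assumption}\label{as:ir}
Its inter-reference tail is asymptotic to that of the IRM, that is,
$F(t)\sim a\,\Gamma(b)\,c^a\,t^{-b}$.
\end{assumption}

Let $\rho(k)=m(k)/\hat m(k)$, and define
\[
L=b^{\alpha-1},\qquad G=\Gamma(1+b)^{-\alpha},\qquad
K=\begin{cases}G,&\alpha\le2,\\ \alpha LG,&\alpha>2.\end{cases}
\]
Since $Q(k)\sim(a/b)\,c\,k^{1-\alpha}$, we have
\begin{equation}\label{eq:conv}
Q(k)\sim LG\,\hat m(k),\qquad Q(bk)\sim Q(k)/L\sim G\,\hat m(k).
\end{equation}

\begin{theorem}\label{thm:main}
As $k\to\infty$:
\begin{enumerate}
\item[(a)] Every admissible string has $\limsup\rho(k)\le\alpha G$, and some
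admissible string has equality.
\item[(b)] Every admissible string has $\liminf\rho(k)\le K$, and some
admissible string has $\rho(k)\to K$.
\item[(c)] Every admissible string has $\liminf\rho(k)\ge L$. If $\alpha\ge2$,
some admissible string has equality. If $\alpha<2$, some admissible string has
$\liminf\rho(k)\le L/(2-2^b)$.
\end{enumerate}
\end{theorem}

We prove the three inequalities here and give the strings in
Section~\ref{sec:strings}.

\begin{proof}[Proof of the inequalities]
(a) Take $j=\lfloor bk\rfloor$ in~\eqref{eq:pop}. The bound becomes
$(\alpha+o(1))Q(bk)\sim\alpha G\,\hat m(k)$.

(b) We have $u_i\sim i/b$. If $\alpha\le2$, then $\sum_kQ(k)$ diverges, and
\[
\sum_ip_i\min(n,u_i)=\int_0^n\sum_{i:\,u_i>x}p_i\,dx\sim\sum_{k<n}Q(k)/L .
\]
The first bound of Lemma~\ref{lem:sums} then gives $\liminf m(k)/Q(k)\le1/L$.
If $\alpha>2$, then $\sum_kQ(k)$ converges and $p_iu_i\sim\alpha Q(i)$. The
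second bound gives $\liminf m(k)/Q(k)\le\alpha$. Now apply~\eqref{eq:conv}.

(c) A window with $W$ distinct objects contains at least $W-k$ misses. Hence
$m(k)\ge(s(t)-k)/t$ for every $t$. Choose
$t=\lceil(k/\Gamma(1+b))^\alpha/c\rceil$, so that $s(t)\sim k/b$ by
Assumption~\ref{as:ir}. The bound is then asymptotic to
\begin{equation}\label{eq:R}
R(k):=(a/b)\,c\,\Gamma(1+b)^\alpha\,k^{1-\alpha}=L\,\hat m(k)\sim Q(k)/G .
\qedhere
\end{equation}
\end{proof}

\subsection{Discussion of the Bounds and Their Impact}

\begin{table}[t]
\centering
\caption{Constants of Theorem~\ref{thm:main}. Starred values are not known to
be attained.}\label{tab:const}
\smallskip
\begin{tabular}{lccccc}
\toprule
Zipf exponent $\alpha$ & 1.25 & 1.5 & 2 & 3 & 5\\
GZipf exponent $r$ & 1.80 & 1.67 & 1.50 & 1.33 & 1.20\\
\midrule
Lower bound $L$ & $0.67^*$ & $0.58^*$ & 0.50 & 0.44 & 0.41\\
Largest ratio at all large sizes, $K$ & 1.11 & 1.19 & 1.27 & 1.81 & 2.92\\
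Largest ratio at selected sizes, $\alpha G$ & 1.39 & 1.78 & 2.55 & 4.08 & 7.13\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:const} lists some values. We draw three conclusions.

First, the two measurements in~\cite{coras} are enough for the exponent, and
neither can be omitted. With popularity alone the miss rate may be zero
(Proposition~\ref{prop:pop}). With the inter-reference distribution alone it
may be $F(k)$ (Proposition~\ref{prop:ir}). This has order $k^{-b}$, whereas
the prediction has order $k^{-\alpha b}$. The $O(1)$ scaling claim needs less
than the exponent does. By~\eqref{eq:pop}, $m(2j)\le2Q(j)$ for every string.
So a fixed cache meets a fixed miss rate for any family of popularities whose
tails are uniformly small, however the references are correlated.

Second, no better model can recover the constant from the same information.
For $\alpha\ge2$, any asymptotic guarantee based only on
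Assumptions~\ref{as:pop} and~\ref{as:ir} must allow ratios from $L$ to
$\alpha G$. The two ends differ by a factor of about $5.1$ at $\alpha=2$ and
$9.2$ at $\alpha=3$. In terms of memory, for every $\alpha$ the size needed
for a small target miss rate lies asymptotically between $b$ and
$(\alpha G)^{1/(\alpha-1)}$ times the predicted size.

Third, the worst case cannot occur at all sizes. If the miss curve of an
admissible string is itself asymptotic to a power law, then $\rho$ converges,
and its limit is at most $K$. Now $\ln G$ is the slope of the chord of the
convex function $\ln\Gamma$ from $1+b$ to $2$, so $G$ increases with $\alpha$.
For $\alpha\le2$ this gives $K\le\Gamma(3/2)^{-2}=4/\pi$. In that range such a
curve exceeds the prediction asymptotically by less than $28\%$, whatever the
dependence. A good fit is therefore weak evidence for independence.

\section{Extremal Reference Strings}\label{sec:strings}

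The examples are easiest to describe in continuous time. We first show how to
turn such a description into an admissible string.

\subsection{From Streams to Strings}

A \emph{stream} is a time-stationary collection of references on the real
line, with finitely many expected per unit time. Several references may occur
at one instant, in a specified order. The \emph{intensity} of a class of
references is their expected number per unit time. For a stream we write
\begin{itemize}
\item $Q^*(n)$ for the total intensity outside the $n$ objects of largest
intensity, a convex function of $n$;
\item $s^*(t)$ for the mean number of distinct objects in a time interval of
length $t$;
\item $m^*(k)$ for the intensity of references with stack distance above $k$.
\end{itemize}

\begin{lemma}\label{lem:stream}
Suppose that a stream satisfies the following conditions.
\begin{enumerate}
\item[(i)] $Q^*(n)\le Q(n)$ for all large $n$.
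\item[(ii)] $s^*(t)\sim\Gamma(b)(ct)^a$.
\item[(iii)] Almost surely, the long-run reference rate of every object is at
most a fixed constant times its intensity.
\end{enumerate}
Then there are an admissible string and a constant $d$ such that
\[
m^*(k+d)-O(k^{-\alpha})\le m(k)\le m^*(k-1)+O(k^{-\alpha}).
\]
\end{lemma}

\begin{proof}
\emph{Normalizing the rate.} Delete the $d\ge1$ objects of largest intensity.
Take $d$ so large that (i) holds for $n\ge d$ and, using (iii), the remaining
long-run rate $\lambda$ is almost surely at most $1$. Add one new object,
referenced by a Poisson process of rate $1-\lambda$ given the stream. The
long-run rate is now exactly $1$, and (ii) still holds. For $n\ge1$, the
intensity outside the top $n$ objects is at most $Q^*(n-1+d)\le Q(n)$.

The stack distances of the surviving references fall by at most $d$ and rise
by at most $1$. Before or after the change, any single object has miss
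intensity $O(k^{-\alpha})$. This is because its gaps are disjoint, and a
missed gap contains at least $k/2$ references outside the top $k/2$ objects.
These facts give the stated bounds for the miss intensity of the new stream.

List the references in order, starting from a typical one (the Palm version,
see~\cite{bb}). This gives a stationary string. The mean of any statistic of
the string is the expected sum of that statistic over the references in
$[0,\tau]$, divided by $\tau$. In particular, intensities become
probabilities.

\emph{The working set.} Let $W$ count the distinct objects in a window of at
most $2t$ references, or of at most $2t$ time units. For fixed $M$,
\begin{equation}\label{eq:ui}
\E(W-Mt^a)^+\le2t\,Q(\lfloor Mt^a\rfloor)=O(M^{1-\alpha})\,t^a
\end{equation}
as $t\to\infty$, because $W$ is at most $n$ plus the number of references
outside the top $n$ objects.

Fix $0<\varepsilon<1/2$. By the ergodic theorem, the number of references in
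$[0,\tau]$, divided by $\tau$, tends to $1$ almost surely and in $L^1$. So
with probability tending to $1$, every run of $t$ references that starts in
$[0,\varepsilon t]$ covers $(\varepsilon t,(1-\varepsilon)t]$ and stays inside
$[0,(1+2\varepsilon)t]$. Apply the Palm formula with $\tau=\varepsilon t$ to
$\min(W,Mt^a)$, and use~\eqref{eq:ui} to remove the truncation. Up to errors
of $(o(1)+O(M^{1-\alpha}))t^a$, this places $s(t)$ between
$s^*((1-2\varepsilon)t)$ and $s^*((1+2\varepsilon)t)$. Letting $M\to\infty$
and $\varepsilon\to0$ gives $s(t)\sim\Gamma(b)(ct)^a$, which is equivalent to
Assumption~\ref{as:ir}.

\emph{The popularity.} Let $q_1\ge q_2\ge\dots$ be the popularity of the
string. Its partial sums dominate those of $p$. We rename objects at random,
independently of the string, by the standard argument for
majorization~\cite{moa}. Renaming does not affect $T$ or $S$.

Choose $j$ with $q_j\ge p_1>q_{j+1}$. Give the name $1$ to object $j$ or to
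object $j+1$, with probabilities that make its mean popularity $p_1$. Treat
the other of the two as one object, of mean popularity
$q_j+q_{j+1}-p_1\in[q_{j+1},q_j]$. The partial sums of the remaining list
dominate those of $(p_2,p_3,\dots)$. For fewer than $j$ terms this holds
because each term is at least $p_1$. For $j$ or more terms it holds because
$p_1$ has been subtracted from both sides. Repeat with the names $2,3,\dots$.
Since $\sum_i p_i=1$, almost surely every reference receives a name, and
Assumption~\ref{as:pop} holds.
\end{proof}

If the references to each object $i$ form a Poisson process of rate $p_i$,
then the lemma applies by~\eqref{eq:irm}, however these processes are coupled.

\subsection{Bursts: Equality in Theorem~\ref{thm:main}(a)}

For $\nu\ge2$, choose sizes $k_\nu\ge2$ growing so fast that the bands
$B_\nu=\{i:k_\nu/\nu<i\le\nu k_\nu\}$ are disjoint. Let $\theta_\nu$ solve
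\[
\sum_{i\in B_\nu}\min(1,p_i/\theta_\nu)=k_\nu+1 .
\]
At the points of a Poisson process of rate $\theta_\nu$, issue independent
batches of $k_\nu+1$ objects of $B_\nu$, with $x_i=\min(1,p_i/\theta_\nu)$.
Give each $i\in B_\nu$ further single references at Poisson rate
$(p_i-\theta_\nu)^+$. Objects outside the bands receive single references at
Poisson rate $p_i$. All these sources are independent, and batches are served
oldest first.

Each object is then referenced by a Poisson process of rate $p_i$, and
$m^*(k_\nu)\ge(k_\nu+1)\theta_\nu$. For fixed $x>0$ and
$\theta=c\,(xk_\nu)^{-\alpha}$,
\[
\sum_{i\in B_\nu}\min(1,p_i/\theta)
\sim k_\nu\int_0^\infty\min\{1,(x/y)^\alpha\}\,dy=k_\nu\,x/b .
\]
Hence $\theta_\nu\sim c\,(bk_\nu)^{-\alpha}$, and
$(k_\nu+1)\theta_\nu\sim\alpha Q(bk_\nu)\sim\alpha G\,\hat m(k_\nu)$.
Lemma~\ref{lem:stream} gives an admissible string with
$\rho(k_\nu-d)\to\alpha G$.

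\subsection{Scans and Periodic Traffic: Equality in Theorem~\ref{thm:main}(b)}

\paragraph{The case $\alpha>2$.}
Independently for each $n$, issue the scan $n,n-1,\dots,1$ at Poisson rate
$p_n-p_{n+1}$. Object $i$ is referenced by a Poisson process of rate $p_i$.

Consider the reference to $i$ in a scan of length $n$. Its gap contains the
objects below $i$, from the previous scan that reached $i$. It contains
$n,\dots,i$ from the current scan. The scans in between involve only objects
below $i$. So the stack distance is exactly $n$, and
\[
m^*(k)=\sum_{n>k}n\,(p_n-p_{n+1})=kp_{k+1}+Q(k)
\sim\alpha Q(k)\sim\alpha LG\,\hat m(k).
\]
Lemma~\ref{lem:stream} gives $\rho(k)\to K$.

\paragraph{The case $\alpha\le2$.}
Let $w=\Gamma(1+b)^{1/b}$, which is less than $1$. With probability $1-w$ the
stream is empty. Otherwise object $i$ is referenced at the times
$(w/p_i)(\mathbb Z+U_i)$, where the $U_i$ are independent and uniform on
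$[0,1)$. Object $i$ has intensity $p_i$ and long-run rate at most $p_i/w$.
Moreover,
\[
s^*(t)=w\sum_i\min(1,p_it/w)\sim w^b(ct)^a/b=\Gamma(b)(ct)^a ,
\]
so Lemma~\ref{lem:stream} applies.

The stack distance of a reference to $i$ is a sum of independent indicators,
one for each object $j$, with means $\min(1,p_j/p_i)$. It has mean
$u_i\sim i/b$ and variance at most $u_i$. Fix $\varepsilon>0$ and apply
Chebyshev's inequality. For $i\ge(1+\varepsilon)bk$, the reference misses with
probability tending to $1$ uniformly. For $i\le(1-\varepsilon)bk$, it misses
with probability $O(i/k^2)$, and these objects contribute
$O(k^{-\alpha}\log k)$ in total. Letting $\varepsilon\to0$ gives
$m^*(k)\sim Q(bk)\sim G\,\hat m(k)$. So again $\rho(k)\to K$.

\subsection{Dyadic Schedules: The Examples for Theorem~\ref{thm:main}(c)}

To meet the lower bound, LRU must hit on all short gaps and waste almost no
space on objects that will miss. The objects to be kept must therefore be
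referenced again just after the others pass through the cache. These extra
references have to fit within the prescribed popularity. We begin with a
schedule that has popularity to spare.

\subsubsection{The plain schedule}

Let $A=\Gamma(1+b)c^a$, $n_0=0$, and $n_j=\lfloor A2^{ja}\rfloor$ for $j\ge1$.
Objects occupy numbered \emph{seats}, for now object $i$ in seat $i$.
\emph{Group} $j$ consists of the seats in $(n_j,n_{j+1}]$. Draw $\xi\in[1,2)$
with
\[
\Pr(\xi\le x)=\frac{x^a-1}{2^a-1}.
\]
A clock ticks with period $\xi$ and uniform phase. Each tick increments a
binary counter, whose digits $0,1,2,\dots$ are independent fair bits at time
zero. A tick has \emph{level} $\ell$ if it flips exactly the digits
$0,\dots,\ell$. At such a tick, the occupants of groups $0,\dots,\ell$ are
referenced once each, in decreasing order of seat. Group $j$ thus has period
$\xi2^j$ and uniform phase.

The law of $\xi$ is chosen so that, for any function $\varphi\ge0$,
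\[
\big(A2^{(j+1)a}-A2^{ja}\big)\,\E\,\varphi(\xi2^j)
=A\int_{2^j}^{2^{j+1}}\varphi(u)\,d(u^a).
\]
Taking $\varphi(u)=\min(1,t/u)$ and summing over $j$ gives
$s^*(t)\sim At^a/b=\Gamma(b)(ct)^a$, which is condition (ii). Taking
$\varphi(u)=1/u$ shows that the groups from $j$ onward have total intensity
asymptotic to
\begin{equation}\label{eq:groups}
(a/b)\,A\,2^{-jb}\sim(a/b)\,n_j2^{-j}\sim R(n_j),
\end{equation}
where $R$ is defined in~\eqref{eq:R}. Given $\xi$, every long-run rate is a
constant divided by $\xi$, so (iii) holds with constant $2$.

For (i) we need two estimates. First, for $x,\Lambda>0$,
\begin{equation}\label{eq:chord}
\text{the chord of $R$ over $[x,\,xe^{a\Lambda}]$ is at most
$e^{b\Lambda^2/8}R$ on that interval.}
\end{equation}
To see this, write a point of the chord as
$(x\,\E e^{aZ},\,R(x)\,\E e^{-bZ})$ for a random $Z\in\{0,\Lambda\}$. Its
ratio to $R$ is $\E e^{-bZ}\,(\E e^{aZ})^{b/a}$. By Hoeffding's
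lemma~\cite{hoeffding}, this is at most
$e^{(b^2+ab)\Lambda^2/8}=e^{b\Lambda^2/8}$.

Second, $G=e^{b\,h(b)}$, where $h(b)=-\ln\Gamma(1+b)/(b(1-b))$. This is the
second divided difference of $\ln\Gamma$ at $1,\,1+b,\,2$. It decreases in
$b$, because $(\ln\Gamma)'''<0$. Its limit at $b=1$ is $1-\gamma$, where
$\gamma$ is Euler's constant, and $\Gamma(1.6)=0.89351\ldots$. Therefore
\begin{equation}\label{eq:h}
h(b)>0.4227\quad(0<b<1),\qquad h(b)>0.469\quad(0<b\le0.6).
\end{equation}

Put $\delta=(\ln2)^2/8<0.0601$. The intensity of the seats beyond $n$ is
linear in $n$ within each group. By~\eqref{eq:groups} and~\eqref{eq:chord} it
is at most
\begin{equation}\label{eq:base}
(e^{b\delta}+o(1))\,R(n).
\end{equation}
Since $Q\sim GR$ and $\delta<h(b)$, condition (i) holds for every $\alpha>1$.

As with the scans above, every reference at a tick of level $\ell$ has stack
distance $n_{\ell+1}$. For large $J$, a cache of size $k=n_J$ therefore misses
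exactly at the ticks of level at least $J$. We have
$\E[1/\xi]=(a/b)(1-2^{-b})/(2^a-1)$, so by~\eqref{eq:groups},
\[
m^*(k)\sim R(k)+k\,2^{-J}\,\E[1/\xi]
\sim R(k)\Big(1+\frac{1-2^{-b}}{2^a-1}\Big)=\frac{R(k)}{2-2^b}.
\]
With Lemma~\ref{lem:stream}, this proves the claim for $\alpha<2$.

\subsubsection{Removing the excess misses}

Now let $\alpha\ge2$, so that $a\le1/2\le b$. Choose an infinite set of
\emph{special} levels whose spacings tend to infinity. For a special level
$J$, put $k=n_J$ and $\mu=n_{J+1}-n_J$, and define three sets of seats:
\[
C=[1,\,k-\mu],\qquad X=(k-\mu,\,k],\qquad Y=(k,\,k+\mu].
\]
Here $Y$ is group $J$, and $(k-\mu)/k\to\kappa:=2-2^a$. We call $X\cup Y$ the
\emph{zone} of $J$. Take the special levels large and far enough apart that
their zones are disjoint. We change the schedule in two ways.

\begin{enumerate}
\item For $1\le i\le\mu$, objects $k-\mu+i$ and $k+i$ occupy their own seats
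when digit $J$ is $0$, and each other's seats when it is $1$. The exchange
takes place just after the references of each tick that flips digit $J$.
\item At a tick of level $\ell$, let $J$ be the largest special level with
$J\le\ell$. If there is none, keep the plain order. Otherwise split the seats
of groups $J+1,\dots,\ell$ into as few pieces $Z_1,\dots,Z_z$ of size at most
$\mu$ as possible, with $z=0$ if $\ell=J$. Reference the occupants in the
order
\[
X,\ C,\ Z_1,\ C,\ Z_2,\ C,\ \dots,\ Z_z,\ C,\ Y .
\]
We call the references in all passes through $C$ but the first
\emph{repeats}.
\end{enumerate}

The stream is still stationary, and (iii) holds as before. Suppose the highest
level in a time window is $\ell$. Then the exchanges in that window permute
the occupants of the first $n_{\ell+1}$ seats, and exactly these objects are
referenced. So $s^*$ is unchanged and (ii) holds.

\paragraph{Misses.}
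Fix a special level $J$, the cache size $k=n_J$, and the next special level
$J'$. Call a tick \emph{ordinary} if its level lies in $[J,J')$, and
\emph{exceptional} if its level is at least $J'$.

After an ordinary tick the cache holds the objects just referenced in $C$ and
$Y$. After the exchange, these are the occupants of the first $k$ seats. Ticks
of level below $J$ reference only these objects and keep them within those
seats. So all their references hit, and so do the opening passes $X,C$ of a
following ordinary tick. The repeats at an ordinary tick also hit, because
their stack distance is at most $|C|+\mu=k$.

Thus every miss is a reference to a group $j\ge J$, a reference at an
exceptional tick, or one of at most $k$ misses that follow an exceptional
tick. At every tick the number of repeats is at most a constant times the
number of other references. Hence, by~\eqref{eq:groups}, the last two classes
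have intensity $O(R(n_{J'}))=o(R(k))$. We obtain
\begin{equation}\label{eq:opt}
m^*(k)\le(1+o(1))\,R(k)
\end{equation}
along the special levels.

\paragraph{Popularity outside the zones.}
It remains to check (i). Consider the repeats made with the set $C$ of special
level $J$. Each seat of $C$ receives one repeat per piece. Group $J+l$ has
about $2^{la}\mu$ seats and is referenced at intensity $2^{-J-l}\E[1/\xi]$.
Rounding up adds at most one piece per tick of level above $J$. Also
$\E[1/\xi]\le1/(2\ln2)$, since $\xi$ is stochastically larger than a variable
with density proportional to $1/u$ on $[1,2)$. For large $J$, the repeat
intensity per seat is therefore at most
\[
(1+o(1))\,\frac{2^{-J}}{2\ln2}\Big(\sum_{l\ge1}2^{-lb}+\frac12\Big)
\le2.11\cdot2^{-J},
\]
where we used $b\ge1/2$.

Suppose $n$ does not lie in $(k-\mu,k+\mu)$ for any special level. Then
objects $1,\dots,n$ always fill the first $n$ seats, so $Q^*(n)$ is at
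most~\eqref{eq:base} plus the intensity of the repeats to seats beyond $n$.
Let $J$ be the first special level with $k-\mu\ge n$, and write $n=yk$. Later
special levels contribute $O(R(n_{J'}))=o(R(n))$. By~\eqref{eq:groups}, the
contribution of level $J$, divided by $R(n)=R(k)\,y^{-b/a}$, is at most
\[
2.11\,(b/a)\,(\kappa-y)\,y^{b/a}+o(1)\le2.11\,(b\kappa)^\alpha+o(1),
\]
the maximum being at $y=b\kappa$.

We bound $(b\kappa)^\alpha=b\cdot b^{b/a}\kappa^\alpha$ as follows. The
function $\ln b^{b/a}=-1+\sum_{i\ge1}a^i/(i(i+1))$ is convex in $a$, so it is
at most $-1+0.614a$ for $a\le1/2$. From $\kappa=2^{-a}(1-(2^a-1)^2)$ we get
$\alpha\ln\kappa\le-\ln2-0.48a$. Together these give
$(b\kappa)^\alpha\le0.197\,b$. Since $e^{b\delta}\le1+0.062\,b$,
\[
Q^*(n)\le(1+0.478\,b+o(1))\,R(n).
\]
On the other hand, $G>1+0.48\,b$. For $b\ge0.6$ this follows
from~\eqref{eq:h} and $(e^{0.4227b}-1)/b>0.481$. For $0.5\le b\le0.6$ it
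follows from~\eqref{eq:h} and $(e^{0.469b}-1)/b>0.52$. Hence
$Q^*(n)\le Q(n)$ for all large $n$ of this kind.

\paragraph{Popularity inside the zones.}
At the endpoints $n=k\pm\mu$, only later special levels make repeats to seats
beyond $n$. So $Q^*(n)\le(e^{b\delta}+o(1))R(n)$ at both. The ratio of the
endpoints tends to $2^a/\kappa=e^{a\Lambda}$, where
$\Lambda=-\ln(2^{1-a}-1)/a$. Convexity of $Q^*$ and~\eqref{eq:chord} give
\[
Q^*(n)\le\big(e^{b(\delta+\Lambda^2/8)}+o(1)\big)R(n)
\]
throughout the zone. The function $-\ln(2^{1-a}-1)$ is convex and vanishes at
$0$, so $\Lambda$ increases with $a$. For $a\le0.4$ we have $\Lambda<1.656$
and $\delta+\Lambda^2/8<0.403$. For $0.4\le a\le0.5$ we have $\Lambda<1.763$
and $\delta+\Lambda^2/8<0.449$. By~\eqref{eq:h}, $\delta+\Lambda^2/8<h(b)$ in
both cases.

This establishes (i). Lemma~\ref{lem:stream} and~\eqref{eq:opt} give an
admissible string with $\rho(n_J+1)\le L+o(1)$ along the special levels, which
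completes the proof of Theorem~\ref{thm:main}. \qed

\section{Related Work}\label{sec:related}

Denning and Schwartz~\cite{ds} related the working set to the inter-reference
distribution. Coras et al.\ applied this relation to map-caches, first with
measured working-set curves~\cite{coras2} and then with a GZipf
popularity~\cite{coras}. The comparison with an IRM trace that
Assumption~\ref{as:ir} formalizes is due to Jin and Bestavros~\cite{jb}.

Jelenkovi\'c~\cite{jel} proved that $m(k)\sim\hat m(k)$ under the IRM.
Jelenkovi\'c and Radovanovi\'c~\cite{jr} obtained the same asymptotics for a
class of semi-Markov modulated requests. Jiang, Nain and Towsley~\cite{jnt}
gave conditions under which the characteristic-time approximation is
asymptotically exact when objects are requested by independent stationary
processes. These results restrict the dependence. Theorem~\ref{thm:main}
restricts only the two measured statistics, and shows by how much the constant
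can then move.

StatStack~\cite{statstack}, footprint theory~\cite{hotl} and the average
eviction time model~\cite{aet} estimate LRU miss rates from inter-reference
(reuse time) histograms. Yuan et al.~\cite{yuan} relate the latter two to the
working set, and note that reuse time and stack distance histograms are not
equivalent. Zhu et al.~\cite{zhu} describe a characteristic error of the
conversion on loop programs. Proposition~\ref{prop:ir} gives, for each
histogram and cache size, the exact range that such an estimator cannot
resolve.

Several of our inequalities have classical sources. The bound~\eqref{eq:pop}
is the argument of Sleator and Tarjan~\cite{st}, applied against a static
cache. The pairwise count in Lemma~\ref{lem:sums} is the one used by Bentley
and McGeoch~\cite{bm} for the mean cost of move-to-front. The lower bounds
account for cache space over time, as in the analysis of VMIN~\cite{vmin}.
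Zhou et al.~\cite{pascal} recently gave a policy-independent bound of this
kind for shared caches. Albers, Favrholdt and Giel~\cite{afg} found tight
worst-case fault rates when the working-set size is bounded from above. Their
model prescribes neither the popularity nor the inter-reference tail itself.

The constructions also borrow ideas. Counting orbits in
Proposition~\ref{prop:ir} is the average theorem for juggling
patterns~\cite{juggle}. Periods that are powers of two times a common base are
familiar from inventory theory~\cite{roundy}. To our knowledge, the
attainability of the two ranges, the sharp constants under both constraints,
and the transition at $\alpha=2$ are new.

\section{Conclusions}\label{sec:concl}

We asked what the measurements behind the LISP cache model imply when
references need not be independent. For stationary traffic with a Zipf tail of
exponent $\alpha>1$ and the inter-reference tail of the IRM, they imply the
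model's power law. They do not imply its constant. The true miss rate can
reach $\alpha G$ times the prediction at selected sizes and $K$ times the
prediction at all large sizes, and asymptotically no more. It cannot fall
asymptotically below $L$ times the prediction, and for $\alpha\ge2$ it can
fall that far. Narrowing these ranges requires information beyond the two
assumptions, for example on how references to different prefixes line up in
time.

Two questions remain open. For $1<\alpha<2$, we have shown only that the
infimum of $\liminf\rho$ lies between $L$ and $L/(2-2^b)$. We have also not
determined how far below the prediction an admissible string can stay at all
large sizes at once.

\small
\begin{thebibliography}{99}

\bibitem{coras} F.~Coras, J.~Domingo-Pascual and A.~Cabellos-Aparicio. On the
scalability of LISP mappings caches. arXiv:1504.03004, 2015.

\bibitem{ds} P.~J. Denning and S.~C. Schwartz. Properties of the working-set
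model. \emph{Commun. ACM} 15(3), 1972.

\bibitem{jel} P.~R. Jelenkovi\'c. Asymptotic approximation of the
move-to-front search cost distribution and least-recently used caching fault
probabilities. \emph{Ann. Appl. Probab.} 9(2):430--464, 1999.

\bibitem{madow} W.~G. Madow. On the theory of systematic sampling, II.
\emph{Ann. Math. Statist.} 20(3), 1949.

\bibitem{st} D.~D. Sleator and R.~E. Tarjan. Amortized efficiency of list
update and paging rules. \emph{Commun. ACM} 28(2), 1985.

\bibitem{bb} F.~Baccelli and P.~Br\'emaud. \emph{Elements of Queueing Theory},
2nd ed. Springer, 2003.

\bibitem{moa} A.~W. Marshall, I.~Olkin and B.~C. Arnold. \emph{Inequalities:
Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem{coras2} F.~Coras, J.~Domingo-Pascual, D.~Lewis and
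A.~Cabellos-Aparicio. An analytical model for Loc/ID mappings caches.
arXiv:1312.1378, 2013.

\bibitem{jb} S.~Jin and A.~Bestavros. Sources and characteristics of Web
temporal locality. \emph{Proc. MASCOTS}, 2000.

\bibitem{jr} P.~R. Jelenkovi\'c and A.~Radovanovi\'c. Least-recently-used
caching with dependent requests. \emph{Theoret. Comput. Sci.} 326, 2004.

\bibitem{jnt} B.~Jiang, P.~Nain and D.~Towsley. On the convergence of the TTL
approximation for an LRU cache under independent stationary request processes.
\emph{ACM TOMPECS} 3(4), 2018.

\bibitem{statstack} D.~Eklov and E.~Hagersten. StatStack: efficient modeling
of LRU caches. \emph{Proc. ISPASS}, 2010.

\bibitem{hotl} X.~Xiang, C.~Ding, H.~Luo and B.~Bao. HOTL: a higher order
theory of locality. \emph{Proc. ASPLOS}, 2013.

\bibitem{aet} X.~Hu et al. Kinetic modeling of data eviction in cache.
\emph{Proc. USENIX ATC}, 2016.

\bibitem{yuan} L.~Yuan, C.~Ding, P.~Denning and Y.~Zhang. A measurement theory
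of locality. arXiv:1802.01254, 2018.

\bibitem{zhu} Y.~Zhu, Y.~Pan, C.~Ding and Y.~Wu. Fully symbolic analysis of
loop locality: using imaginary reuse to infer real performance.
arXiv:2603.10196, 2026.

\bibitem{bm} J.~L. Bentley and C.~C. McGeoch. Amortized analyses of
self-organizing sequential search heuristics. \emph{Commun. ACM} 28(4), 1985.

\bibitem{vmin} B.~G. Prieve and R.~S. Fabry. VMIN: an optimal variable-space
page replacement algorithm. \emph{Commun. ACM} 19(5), 1976.

\bibitem{pascal} Z.~Zhou, Y.~Wang, C.~Lai, S.~Mao and W.~Zhang. PASCAL: a
progress divergence-aware shared-cache model. arXiv:2609.10515, 2026.

\bibitem{afg} S.~Albers, L.~M. Favrholdt and O.~Giel. On paging with locality
of reference. \emph{J. Comput. System Sci.} 70(2), 2005.

\bibitem{juggle} J.~Buhler, D.~Eisenbud, R.~Graham and C.~Wright. Juggling
drops and descents. \emph{Amer. Math. Monthly} 101(6), 1994.

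\bibitem{roundy} R.~Roundy. 98\%-effective integer-ratio lot-sizing for
one-warehouse multi-retailer systems. \emph{Management Sci.} 31(11), 1985.

\end{thebibliography}
\end{document}
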